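# The Critical Depth of a Network with a Matrix Exponential Activation Function Is 2d+1

Claude

*Autonomous unpublished manuscript*

## Abstract

How much data a network can fit is usually estimated by counting its parameters. We study the network
$$f(X)=W_L\exp(W_{L-1}\cdots\exp(W_1X)),\qquad W_l\in\mathbb C^{d\times d},$$
where $\exp$ is the matrix exponential, and ask when the equations
$$f(X_k)=Y_k,\qquad k=1,\dots,n,$$
can be solved to arbitrary precision. We find a sharp transition. With at most $2d$ layers, no choice of inputs allows more than $4d^2$ generic complex labels to be fitted. With $2d+1$ layers, **any number** of arbitrary labels can be fitted on almost all real inputs. The least depth that works for all distinct real inputs is exactly $2d+2$. Thus one additional layer takes the capacity from finite to infinite, without biases or extra width.

## 1 Introduction

A basic question about neural networks is what an additional layer contributes. Shallow networks are universal when their width is unrestricted (Cybenko, 1989). Depth separation theorems therefore exhibit particular functions for which shallower networks must be very wide (Eldan & Shamir, 2016; Telgarsky, 2016; Safran, 2026). Work on memory capacity treats general finite data sets instead, and relates the number of samples that can be fitted to the number of parameters (Vershynin, 2020; Madden & Thrampoulidis, 2023; Madden, 2024).

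Matrix activation functions offer another approach. Fischbacher et al. (2020) proved that one matrix exponential is universal if the matrix may be arbitrarily large. Gai & Zhang (2024) kept all matrices of size $d\times d$, so that depth is the only resource, and solved two matrix equations in closed form with three layers. They suggested that the number of equations a network can solve grows linearly with its depth, in line with its parameter count, and left deeper networks open.

For exact solutions, the parameter count is an upper bound: if $n>L$, the labels that $L$ layers fit exactly form a null set. Training, however, seeks the infimum of a loss. This infimum is zero whenever the labels lie in the *closure* of the set of outputs, and the closure can be much larger than the set itself. For scalar networks with periodic activations this follows from Kronecker's theorem, which is used in the fixed-size approximators of Yarotsky (2021) and Shen et al. (2021).

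The closest earlier work is Yarotsky (2023). He showed that scalar networks of fixed size with one transcendental layer cannot approximate on all finite sets, whereas certain networks with two such layers can. Our case $d=1$ is a complex counterpart of that result. Scalar constructions handle vector labels by running in parallel. This is unavailable here, because the whole hidden state is one matrix of the size of the label, and a weight acts on it only by left multiplication.

In this paper, we determine for every $d$ the exact depth at which the capacity becomes infinite. It is $2d+1$ for generic real inputs and $2d+2$ for arbitrary distinct real inputs. Neither number depends on the sample size or on the precision. We also prove that on large Gaussian data sets the optimal mean squared error drops from a positive constant to zero at depth $2d+1$.

## 2 Preliminary

Write $M=\mathbb C^{d\times d}$, let $\mathbb T$ be the unit circle, and let $\mathbf 1=(1,\dots,1)$. All dimensions are real dimensions. A real vector is *independent* if its entries are linearly independent over $\mathbb Q$. Exponentials and products of vectors are taken entrywise, as are real and imaginary parts. For $S\in\mathrm{GL}_d(\mathbb C)$, $z\in\mathbb C^d$ and $A\in M$, put
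$$S[z]=S\operatorname{diag}(z)S^{-1},\qquad \pi_S(A)=\text{the diagonal of }S^{-1}AS\in\mathbb C^d .$$

We often use the fact that a nonzero real-analytic function on a connected manifold vanishes only on a null set. We need three other standard tools.

**Proposition 1 (Kronecker).** *For $y\in\mathbb R^m$, let $\Gamma(y)\subset\mathbb T^m$ be the closure of $\{e^{\mathrm ity}:t\in\mathbb R\}$.*

1. *Every point of $\Gamma(y)$ is a limit of $e^{\mathrm ity}$ along a sequence $t\to+\infty$. If $y$ is independent, then $\Gamma(y)=\mathbb T^m$.*
2. *Suppose that for each nonzero $p\in\mathbb Z^m$ we have $p\cdot y_j\ne0$ for all large $j$. Then every point of $\mathbb T^m$ is a limit of points $\gamma_j\in\Gamma(y_j)$.*

For the second statement, note that the Haar measure of $\Gamma(y_j)$ has Fourier coefficient zero at $p$ when $p\cdot y_j\neq0$. These measures therefore converge weakly to the Haar measure of $\mathbb T^m$.

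**Proposition 2 (simple eigenvalues; Kato, 1966).** *Let $A=S[\lambda]$, where $\lambda$ has distinct entries. For $B$ near $A$ there is a holomorphic diagonalization $B=S(B)[\lambda(B)]$ extending the given one. The derivative of $\lambda(\cdot)$ at $B$ is $\pi_{S(B)}$.*

A set or map is *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. Here $\exp$ is the real scalar exponential. Wilkie (1996) proved that this structure is o-minimal, which has the following consequences (van den Dries, 1998, Chapters 3–5).

**Proposition 3.**

1. *The dimension of a definable set does not increase under definable maps or under closure. A definable subset of $\mathbb R^m$ of dimension less than $m$ is null.*
2. *In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.*
3. *A definable family of sets has finite VC dimension.*

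## 3 Main result

Given inputs $X=(X_1,\dots,X_n)$, define
$$R_L(X)=\overline{\{(f(X_1),\dots,f(X_n)):W_1,\dots,W_L\in M\}}\subset M^n .$$
This is the set of label tuples that $L$ layers fit to arbitrary precision. We omit $X$ when it is clear. For operations applied to all components at once, continuity gives
$$WR_L\subset R_L,\qquad \exp(R_L)\subset R_{L+1},\qquad X'\in R_m(X)\ \Rightarrow\ R_L(X')\subset R_{L+m-1}(X).\tag{1}$$
Every invertible matrix is an exponential, so $R_L=M^n$ implies $R_{L+1}=M^n$.

A count suggests where the transition should be. When the eigenvalues $\lambda_1,\dots,\lambda_d$ of a matrix are large, the phases $e^{\mathrm i\operatorname{Im}\lambda_a}$ in its exponential can act as $d$ free real parameters *for each sample*. A label has $2d^2$ real coordinates, so at least $2d$ exponentials should be needed. It is much less clear that $2d$ suffice. No phase may be wasted, all samples share the same weights, and an exponential does not move eigenvectors. Nevertheless the count is exact.

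**Theorem 1.** *Let $d\ge1$.*

**(a)** *If $L\le 2d$ and $n>\dfrac{2dL}{2d+1-L}$, then $R_L(X)$ is null for every $X\in M^n$. In particular, this holds whenever $L\le 2d$ and $n>4d^2$.*

**(b)** *For every $n$ and almost every $X\in(\mathbb R^{d\times d})^n$, we have $R_{2d+1}(X)=M^n$.*

**(c)** *For every $n$ and all pairwise distinct real $X_1,\dots,X_n$, we have $R_{2d+2}(X)=M^n$. This depth is optimal: if $X_k=kI$ and $n>2d(2d+1)$, then $R_{2d+1}(X)$ is null.*

**(d)** *For every $n$, we have $R_{2d+5}(X)=M^n$ for all pairwise distinct inputs with entries in $\mathbb Q+\mathrm i\mathbb Q$, and for a dense $G_\delta$ set of $X\in M^n$.*

We prove the lower bounds first. We then create $d$ free phases per sample, show that each further layer adds $d$ dimensions, and use the last exponential to reach every label.

### 3.1 Lower bounds

Dimension counting for definable networks is familiar from work such as Sontag (1997). The matrix exponential is not definable, so we first replace its phases by variables.

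Let $\lambda_1,\dots,\lambda_r$ be the distinct eigenvalues of $A$, in lexicographic order, and let $\Pi_a$ be their spectral projections. These depend semialgebraically on $A$. For $\zeta\in\mathbb T^d$ put
$$\mathcal E(A,\zeta)=\sum_{a=1}^r\zeta_a\,e^{\operatorname{Re}\lambda_a}\,\Pi_a\sum_{q=0}^{d-1}\frac{(A-\lambda_aI)^q}{q!}.$$
This map is definable, and $\exp(A)=\mathcal E(A,\zeta)$ for a suitable $\zeta$. Replace each exponential in the network by $\mathcal E$, and write $w$ for the weights. We obtain a definable map $F$ with
$$f(X)\in Z(w,X):=\{F(w,X,\zeta):\zeta\in\mathbb T^{(L-1)d}\}\qquad(X\in M).\tag{2}$$
By Proposition 3, $R_L$ lies in a closed definable set of dimension at most
$$2Ld^2+n(L-1)d .$$
This is less than $2nd^2$ when $n(2d+1-L)>2dL$, which proves (a).

If $X_k=kI$, the first exponential returns $G^k$, where $G=\exp(W_1)$. We can use $G$ as a parameter in place of $W_1$, and this layer then needs no phase variables. For $L=2d+1$ the bound becomes $2Ld^2+n(2d-1)d$. This is less than $2nd^2$ when $n>2dL$, which proves the second assertion of (c).

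The argument uses only the number of exponentials. With fewer than $2d$ exponentials of size $d\times d$, the capacity remains finite even if we add biases, skip connections or arbitrary linear maps $M\to M$.

### 3.2 Creating free phases

Call $X$ *non-resonant* if, for some $V\in M$, the $nd$ eigenvalues of $VX_1,\dots,VX_n$, listed with multiplicity, form an independent real vector.

**Lemma 1.** *Almost every real tuple $X$ is non-resonant. If the $X_k$ are real and pairwise distinct, then $(\exp(WX_k))_k$ is non-resonant for some real $W$.*

**Proof.** We use a graded diagonal scaling, as in Fisher & Fuller (1958). Let $G$ be real with nonzero leading principal minors $\Delta_1,\dots,\Delta_d$. Put $\Delta_0=1$, $p_a(G)=\Delta_a/\Delta_{a-1}$ and $V_\eta=\operatorname{diag}(1,\eta,\dots,\eta^{d-1})$.

The sum of the principal $m\times m$ minors of $V_\eta G$ is $\eta^{m(m-1)/2}(\Delta_m+O(\eta))$. In $\det(\eta^{a-1}\mu I-V_\eta G)$, the corresponding term has order $m(m-1)/2+(a-1)(d-m)$ in $\eta$. This order is least exactly at $m=a-1$ and $m=a$. After division by the least power of $\eta$, the determinant tends to
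$$\pm\mu^{d-a}(\Delta_{a-1}\mu-\Delta_a),$$
which changes sign at $\mu=p_a(G)$. Hence, for small $\eta>0$, the matrix $V_\eta G$ has the simple real eigenvalues
$$\eta^{a-1}\big(p_a(G)+o(1)\big),\qquad a=1,\dots,d.$$
By Proposition 2 they are analytic in $\eta$.

Now suppose that $(p_a(G_1),\dots,p_a(G_n))$ is independent for every $a$. Each nontrivial integer combination of the eigenvalues of the matrices $V_\eta G_k$ then has a nonzero leading term as $\eta\to0$. It therefore vanishes for only countably many small $\eta$. So $(G_k)_k$ is non-resonant.

The quantity $p_a(G)$ equals $G_{aa}$ plus a rational function of the other entries. The condition above thus holds for almost every real tuple, which proves the first assertion.

The second assertion is invariant under a common real conjugation of the $X_k$. After a generic such conjugation, the numbers $(X_1)_{aa},\dots,(X_n)_{aa}$ are distinct for every $a$. Indeed, $(T^{-1}BT)_{aa}=\operatorname{tr}(B\Pi)$, where $\Pi=Te_ae_a^{\top}T^{-1}$ runs over all rank-one idempotents, and these span $\mathbb R^{d\times d}$.

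The functions $W\mapsto p_a(\exp(WX_k))$ are analytic on a ball around $0$. At $W=te_ae_a^{\top}$ they equal $e^{t(X_k)_{aa}}$, so for fixed $a$ they are linearly independent. The condition above therefore holds for $G_k=\exp(WX_k)$ and almost every small real $W$. ∎

Suppose $X$ is non-resonant, and write $VX_k=Q_k[\mu_k]$. Taking $W_1=\mathrm itV$ and applying Proposition 1 gives
$$\prod_{k=1}^nQ_k[\mathbb T^d]\subset R_2.\tag{3}$$
Each sample now has $d$ real parameters of its own.

### 3.3 Passing through one layer

We cannot afford to spend a parameter on keeping the hidden states bounded. We therefore follow them only up to positive factors, which may differ between samples.

A *sheet* is a pair $(P,U)$, where $P\in\mathrm{GL}_d(\mathbb C)$ and $U:\mathbb C^d\to M$ is complex-linear. Sheets $(P_k,U_k)_{k\le n}$ are *attained at depth $L$* if there are entire maps $g_{kj}:\mathbb C^d\to M$ and numbers $r_{kj}>0$, for $j=1,2,\dots$, such that
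$$\prod_{k=1}^n r_{kj}\,g_{kj}(\mathbb R^d)\subset R_L\ \text{ for every }j,\qquad g_{kj}(u)\xrightarrow[j\to\infty]{}P_k\exp(U_ku)\tag{4}$$
uniformly on compact subsets of $\mathbb C^d$. They are attained *with separated scales* if, in addition, $|\log(r_{kj}/r_{k'j})|\to\infty$ for all $k\ne k'$.

Both properties are preserved when all $P_k$ are multiplied on the left by one invertible matrix, and when each $P_k$ is multiplied by its own positive number. By a diagonal argument, both are also preserved under limits of sheets.

Call $K\in M$ *mixing* if $\operatorname{Re}K$ and $\operatorname{Im}K$ are invertible and the vector
$$\omega(K)=(\operatorname{Im}K)(\operatorname{Re}K)^{-1}\mathbf 1$$
is independent. This amounts to the nonvanishing of countably many real polynomials in $K$. Consequently, *a real-analytic family of matrices on a connected manifold that is mixing at one point is mixing almost everywhere.*

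**Lemma 2.** *Let $(P_k,U_k)_k$ be attained at depth $L$. Suppose $P_k=S_k[\lambda_k]$ and $\lambda_k=x_k\mathbf 1+\mathrm iy_k$, where $x_k\in\mathbb R$ and $y_k\in\mathbb R^d$ has distinct entries. Define the $d\times d$ matrices*
$$K_k=\operatorname{diag}(\lambda_k)\,\pi_{S_k}U_k .$$

1. *If every $K_k$ is mixing, then for all $z_1,\dots,z_n\in\mathbb C^d$ the sheets $\big(S_k[e^{z_k}],\,S_k[K_k\,\cdot\,]\big)_k$ are attained at depth $L+1$ with separated scales.*
2. *Suppose instead that the given scales are separated and that, for every $k$, we have $x_k=0$, the vector $y_k$ is independent, and $\operatorname{Re}K_k$ is invertible. Then $\prod_kS_k[\mathbb C^d]\subset R_{L+1}$.*

**Proof.** In case 1, choose real numbers $x_{kj}\to x_k$ such that $r_{1j}x_{1j},\dots,r_{nj}x_{nj}$ are distinct for each $j$. In case 2, put $x_{kj}=0$.

By Proposition 2, for large $j$ the eigenvalue vector of $g_{kj}(u)$ is holomorphic on a fixed neighbourhood of $0$. It converges there, with its derivatives, to the eigenvalue vector of $P_k\exp(U_ku)$, whose derivative at $0$ is $K_k$. In both cases $\operatorname{Re}K_k$ is invertible. Apply the inverse function theorem to the real parts of the eigenvalues, as functions of $u\in\mathbb R^d$. For large $j$ we obtain real points $u_{kj}\to0$ such that
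$$g_{kj}(u_{kj})=S_{kj}[x_{kj}\mathbf 1+\mathrm iy_{kj}],\qquad S_{kj}\to S_k,\qquad y_{kj}\to y_k .$$
Let $K_{kj}$ be the derivative of the eigenvalue vector of $g_{kj}$ at $u_{kj}$. Then $K_{kj}\to K_k$.

Fix a large $j$. For $t>0$, put $\tau_k=tr_{kj}$ and define the entire maps
$$h_{k,t}(v)=\exp\big(\tau_k\,g_{kj}(u_{kj}+v/\tau_k)\big).$$
Using (4), and then (1) with the common weight $tI$, we get $\prod_kh_{k,t}(\mathbb R^d)\subset R_{L+1}$. As $t\to\infty$, the matrix in the exponent has an eigenvector matrix $S_{kj}+O(1/t)$ and eigenvalues
$$\tau_k(x_{kj}\mathbf 1+\mathrm iy_{kj})+K_{kj}v+O(1/t),$$
uniformly for bounded $v\in\mathbb C^d$.

Let $\Gamma_j=\Gamma(r_{1j}y_{1j},\dots,r_{nj}y_{nj})\subset\mathbb T^{nd}$. For each $(\gamma_k)_k\in\Gamma_j$, Proposition 1 gives a sequence $t\to\infty$ along which
$$e^{-tr_{kj}x_{kj}}\,h_{k,t}(v)\longrightarrow S_{kj}[\gamma_ke^{K_{kj}v}]\quad\text{for all }k,\tag{5}$$
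uniformly on compact sets.

*Case 1.* Take $\gamma_k=\mathbf 1$ in (5). The factors $e^{tr_{kj}x_{kj}}$ are separated as $t\to\infty$, by the choice of $x_{kj}$. So the sheets $(I,S_{kj}[K_{kj}\,\cdot\,])_k$ are attained at depth $L+1$ with separated scales. Letting $j\to\infty$, the same holds for $(I,S_k[K_k\,\cdot\,])_k$.

We may translate the $k$-th variable in (4) by a real vector $v_k$ and multiply by a positive number $e^{-c_k}$. This replaces $I$ by $S_k[e^{K_kv_k-c_k\mathbf 1}]$. Choose $v_k=(\operatorname{Re}K_k)^{-1}(\operatorname{Re}z_k+c_k\mathbf 1)$. Then
$$K_kv_k-c_k\mathbf 1=\operatorname{Re}z_k+\mathrm i(\operatorname{Im}K_k)(\operatorname{Re}K_k)^{-1}\operatorname{Re}z_k+\mathrm ic_k\,\omega(K_k).$$
Since $\omega(K_k)$ is independent, a suitable real $c_k$ brings the exponential of this vector arbitrarily close to $e^{z_k}$. The $c_k$ are chosen separately for each sample. Passing to the limit proves the first statement.

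*Case 2.* The scalar factors in (5) equal $1$. As $R_{L+1}$ is closed,
$$\big(S_{kj}[\gamma_ke^{K_{kj}v_k}]\big)_k\in R_{L+1}\qquad\text{for }(\gamma_k)_k\in\Gamma_j,\ v_k\in\mathbb R^d .$$
Pass to a subsequence on which the ordering of $r_{1j},\dots,r_{nj}$ is fixed. Let $p_1,\dots,p_n\in\mathbb Z^d$ be not all zero. Whenever $p_k\neq0$, we have $p_k\cdot y_{kj}\to p_k\cdot y_k\ne0$. So $\sum_kr_{kj}\,p_k\cdot y_{kj}$ is dominated by the term of largest scale among those with $p_k\neq0$, and it is nonzero for large $j$.

By Proposition 1, every point of $\mathbb T^{nd}$ is a limit of points of $\Gamma_j$. Hence $(S_k[\gamma_ke^{K_kv_k}])_k\in R_{L+1}$ for all $\gamma_k\in\mathbb T^d$ and $v_k\in\mathbb R^d$. Since $\operatorname{Re}K_k$ is invertible, the vectors $\gamma_ke^{K_kv_k}$ fill $(\mathbb C\setminus\{0\})^d$. Taking the closure proves the second statement. ∎

### 3.4 Gaining d dimensions per layer

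We need a generic set of eigenvectors to be in general position with respect to a given subspace. A related fact for complex subspaces is used in eigenvalue completion (Helton et al., 1997). Our subspaces are only real. Let $\mathfrak{sl}_d$ be the space of traceless complex matrices, which has dimension $2d^2-2$.

**Lemma 3.** *Let $d\ge2$, let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $D=\{z\in\mathbb K^d:\sum_az_a=0\}$. If $E\subset\mathfrak{sl}_d$ is a real subspace with $\dim E+\dim D\le2d^2-2$, then $E\cap S[D]=0$ for almost every $S\in\mathrm{GL}_d(\mathbb C)$.*

**Proof.** For a real subspace $H\subset\mathfrak{sl}_d$, put $C_S=\{z\in D:S[z]\in H\}$. This is the kernel of a linear map depending real-analytically on $S$, and $\mathrm{GL}_d(\mathbb C)$ is connected. So there is an open set of full measure on which $\dim C_S$ and all the numbers $\dim(C_S\cap\{z_a=z_b\})$, $a\ne b$, take their minimum values. Call $H$ *large* if the minimum of $\dim C_S$ is positive. We must show that $E$ is not large.

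Let $H$ be large, and take $S$ in this open set. Permuting the columns of $S$ shows that the minimum of $\dim(C_S\cap\{z_a=z_b\})$ is the same for all pairs $a\neq b$. It is less than $\dim C_S$, because no nonzero vector in $D$ has all entries equal. Thus $C_S$ contains a vector $z$ with distinct entries.

The kernels have constant dimension near $S$. So for each $B\in M$ there is a smooth curve $z(t)\in D$ with $z(0)=z$ and $(Se^{tB})[z(t)]\in H$. Differentiating at $t=0$ gives
$$S\big(B\operatorname{diag}(z)-\operatorname{diag}(z)B\big)S^{-1}+S[z'(0)]\in H .$$
As $B$ varies, the commutators fill the space $O$ of matrices with zero diagonal. So taking the off-diagonal part maps $S^{-1}HS$ onto $O$, and the kernel of this map contains $\operatorname{diag}(z)$. Therefore
$$SOS^{-1}\subset H+S[D],\qquad \dim H\ge2d^2-2d+1.\tag{6}$$

Suppose that $E$ is large. The dimension hypothesis then gives $E+S[D]\neq\mathfrak{sl}_d$. For $\mathbb K=\mathbb C$ this contradicts (6).

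For $\mathbb K=\mathbb R$, use the nondegenerate real bilinear form $\operatorname{Im}\operatorname{tr}(AB)$ on $\mathfrak{sl}_d$. Take $N\ne0$ orthogonal to $E+S[D]$. By (6), $N$ is orthogonal to $SOS^{-1}$, so $N=S[w]$ with $\sum_aw_a=0$. Orthogonality to $S[D]$ then forces $w$ to be real. This holds for almost every $S$, so $E^\perp$ is large as well. Applying (6) to both spaces gives
$$2d^2-2=\dim E+\dim E^\perp\ge2(2d^2-2d+1).$$
This says $(d-1)^2+1\le0$, a contradiction. ∎

**Lemma 4.** *Let $d\ge2$, let $X$ be non-resonant, and let $1\le l\le2d-1$. For each $k$ there is a real-analytic family of sheets $(P_k(s),U_k(s))$, defined for $s$ near $0$ in a Euclidean space, with $P_k(0)=I$ and the following properties.*

1. *For all $s_1,\dots,s_n$, the sheets $(P_k(s_k),U_k(s_k))_k$ are attained at depth $l+1$, with separated scales if $l\ge2$.*
2. *The image $E_k$ of the derivative of $P_k$ at $0$ has dimension $ld+1$, and contains $\mathbb CI$ and $U_k(0)\mathbb R^d$.*
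3. *We have $U_k(0)=Q_k[J_k\,\cdot\,]$ for some invertible $Q_k$, where $J_k=\mathrm iI$ if $l=1$, and $J_k$ is mixing if $l\ge2$.*

**Proof.** For $l=1$, use (3) and take
$$P_k(c,v)=Q_k[e^{c\mathbf 1+\mathrm iv}],\qquad U_k=Q_k[\mathrm i\,\cdot\,],\qquad(c,v)\in\mathbb R\times\mathbb R^d .$$
Now assume the statement for some $l\le2d-2$.

*Choosing a common weight.* For $(S,x,y)\in\mathrm{GL}_d(\mathbb C)\times\mathbb R\times\mathbb R^d$, put $\lambda=x\mathbf 1+\mathrm iy$ and
$$K_k=\operatorname{diag}(\lambda)\,\pi_SU_k(0).$$
For each $k$, this matrix is mixing at some point. To see this, take $S=Q_k$ and $x=1$. If $l\ge2$, then $y=0$ gives $K_k=J_k$. If $l=1$, then $K_k=-\operatorname{diag}(y)+\mathrm iI$, which is mixing when $(1/y_1,\dots,1/y_d)$ is independent. Hence all the $K_k$ are mixing for almost every $(S,x,y)$.

Moreover, $E_k=\mathbb CI\oplus(E_k\cap\mathfrak{sl}_d)$, and $(ld-1)+(2d-2)\le2d^2-2$. Lemma 3 with $\mathbb K=\mathbb C$ gives
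$$E_k\cap S[\mathbb C^d]=\mathbb CI\tag{7}$$
for almost every $S$. Fix $(S,x,y)$ so that both conclusions hold for all $k$, with $x\neq0$ and the entries of $y$ distinct. Put $A=S[\lambda]$.

*Aligning the eigenvalues.* By Proposition 2 we can write $AP_k(s)=S_k(s)[\lambda_k(s)]$ analytically, with $S_k(0)=S$ and $\lambda_k(0)=\lambda$. The derivative of $\operatorname{Re}\lambda_k$ at $0$ is the derivative of $P_k$ followed by the map
$$\ell(\xi)=\operatorname{Re}\big(\operatorname{diag}(\lambda)\pi_S(\xi)\big).$$
For real $u$ we have $\ell(U_k(0)u)=(\operatorname{Re}K_k)u$, so $\ell(E_k)=\mathbb R^d$. Hence
$$\Sigma_k=\{s:\operatorname{Re}\lambda_k(s)\in\mathbb R\mathbf 1\}$$
is an analytic submanifold near $0$. We shrink it to a connected coordinate neighbourhood of $0$. The derivative of $P_k|_{\Sigma_k}$ at $0$ has image
$$H_k=E_k\cap\ell^{-1}(\mathbb R\mathbf 1),\qquad\dim H_k=\dim E_k-(d-1).$$

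*Applying the exponential.* The matrix $K_k(s)=\operatorname{diag}(\lambda_k(s))\,\pi_{S_k(s)}U_k(s)$ is mixing at $0$, hence on a dense subset of $\Sigma_k$. For $s_k$ in these subsets, apply the first part of Lemma 2 to the sheets $(AP_k(s_k),U_k(s_k))_k$. Choose the new eigenvalues to be $\lambda_k(s_k)e^{z_k}$, and multiply on the left by $A^{-1}$. This gives the sheets
$$P_k'(s,z)=P_k(s)\,S_k(s)[e^z],\qquad U_k'(s,z)=S_k(s)[K_k(s)\,\cdot\,],$$
evaluated at $(s_k,z_k)$. They are attained at depth $l+2$ with separated scales. By taking limits, this holds for all $s_k\in\Sigma_k$ and $z_k\in\mathbb C^d$. Properties 1 and 3 follow.

*Counting dimensions.* Since $S_k(s)[\mathbf 1]=I$, the derivative of $P_k'$ at the origin has image $E_k'=H_k+S[\mathbb C^d]$. This space contains $\mathbb CI$ and $U_k'(0,0)\mathbb R^d$. We have $\ell(I)=x\mathbf 1$ and $\ell(\mathrm iI)=-y\notin\mathbb R\mathbf 1$, so (7) gives $H_k\cap S[\mathbb C^d]=\mathbb RI$. Therefore
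$$\dim E_k'=\dim E_k-(d-1)+2d-1=(l+1)d+1 .$$
This is property 2. ∎

### 3.5 Proof of Theorem 1

The lower bounds were proved in Section 3.1. We now show that
$$R_{2d+1}(X)=M^n\quad\text{for every non-resonant }X.\tag{8}$$

First let $d=1$, and put $\mu_k=VX_k$. The weights $W_1=(j+\mathrm it)V$ give $\prod_ke^{j\mu_k}\mathbb T\subset R_2$ for every $j$. The $\mu_k$ are distinct, so the sheets $(\mathrm i,\ u\mapsto\mathrm iu)$ are attained at depth $2$ with separated scales. The second part of Lemma 2 applies with $y_k=1$ and $K_k=-1$, and gives (8).

Now let $d\ge2$, and take the families of Lemma 4 with $l=2d-1$. They are attained at depth $2d$ with separated scales, and $E_k$ has codimension $d-1$ in $M$. Restricting the parameter $s$ to a subspace, we may assume that the derivative of $P_k$ at $0$ is an isomorphism onto $E_k$.

Let $D=\{b\in\mathbb R^d:\sum_ab_a=0\}$. For almost every $T_k\in\mathrm{GL}_d(\mathbb C)$,
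$$E_k\oplus T_k[D]=M,\qquad\det\operatorname{Im}\big(\pi_{T_k}U_k(0)\big)\neq0.\tag{9}$$
The first condition follows from Lemma 3 with $\mathbb K=\mathbb R$, applied to $E_k\cap\mathfrak{sl}_d$. The determinant in the second is real-analytic in $T_k$, and it is nonzero at $T_k=Q_k$ because $J_k$ is mixing.

Fix any $T_1,\dots,T_n$ satisfying (9). By the first condition, each map
$$(s,b)\longmapsto P_k(s)\,\big(T_k[\mathbf 1+b]\big)^{-1},\qquad b\in D,$$
is a diffeomorphism from a neighbourhood of the origin onto a neighbourhood of $I$ in $M$. So every $W$ near $I$ determines small $s_k,b_k$, for all $k$ at once, such that
$$\mathrm iW^{-1}P_k(s_k)=T_k[\mathrm i(\mathbf 1+b_k)].$$
The maps $W\mapsto b_k\in D$ are submersions, and $\mathbf 1+b$ is independent for almost every $b\in D$. We can therefore choose $W$ so that each vector $\mathbf 1+b_k$ is independent. In particular, its entries are distinct and nonzero. We take $W$ close enough to $I$ that every $\operatorname{Im}(\pi_{T_k}U_k(s_k))$ is still invertible.

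Apply the second part of Lemma 2 to the sheets $(\mathrm iW^{-1}P_k(s_k),U_k(s_k))_k$. Its remaining hypothesis holds because
$$\operatorname{Re}K_k=-\operatorname{diag}(\mathbf 1+b_k)\operatorname{Im}\big(\pi_{T_k}U_k(s_k)\big)$$
is invertible. We obtain
$$\prod_{k=1}^nT_k[\mathbb C^d]\subset R_{2d+1}.$$
This holds for a dense set of $(T_1,\dots,T_n)$. Diagonalizable matrices are dense in $M$ and $R_{2d+1}$ is closed, so (8) follows.

Part (b) follows from (8) and the first assertion of Lemma 1. For distinct real inputs, the second assertion of Lemma 1 gives a non-resonant tuple in $R_2(X)$. Then (8) and (1) give (c).

For (d), let the inputs be distinct with entries in $\mathbb Q+\mathrm i\mathbb Q$. Choose $B$, with entries in the same field, such that the numbers $\operatorname{Re}\operatorname{tr}(BX_k)$ are distinct. After clearing denominators, all entries of all $BX_k$ are Gaussian integers. Write $\operatorname{Diag}$ for the diagonal part of a matrix. Then the matrices
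$$X_k'=\exp\big(2\pi\operatorname{Diag}(BX_k)\big)$$
are real and have distinct determinants.

Put $A=2\pi\mathrm i\operatorname{diag}(1,\dots,d)$. We have $\exp(A)=I$, and the derivative of $\exp$ at $A$ is
$$C\longmapsto\int_0^1e^{(1-t)A}Ce^{tA}\,dt=\operatorname{Diag}(C).$$
Consequently, as $\varepsilon\to0$,
$$e^{-1/\varepsilon}\exp\Big(\varepsilon^{-1}\exp\big(A\exp(2\pi\varepsilon A^{-1}BX_k)\big)\Big)=\exp\big(2\pi\operatorname{Diag}(BX_k)+O(\varepsilon)\big)\longrightarrow X_k' .$$
So $X'\in R_4(X)$. By (c) and (1), $R_{2d+5}(X)=M^n$.

Finally, take a countable base of nonempty open sets of $M^n$. For each member of the base, the inputs that some network of depth $2d+5$ maps into it form an open set. The intersection of these open sets is $\{X:R_{2d+5}(X)=M^n\}$. It is a $G_\delta$ set, and we have just shown that it is dense. ∎

## 4 Results on Gaussian data

Gai & Zhang (2024) tested capacity numerically, for element-wise activations, by minimizing a squared error on Gaussian matrices. For the matrix exponential, we can prove at which depth the optimal error vanishes. Theorem 1(a) says that the error is positive below the critical depth. We now show that it stays bounded away from zero.

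Let the entries of $X_k$, $\operatorname{Re}Y_k$ and $\operatorname{Im}Y_k$, for $k\ge1$, be i.i.d. $\mathcal N(0,1)$ random variables. Define
$$\mathcal L_{L,n}=\inf_{W_1,\dots,W_L}\frac1n\sum_{k=1}^n\|f(X_k)-Y_k\|_F^2 .$$

**Theorem 2.** *There is a constant $c_d>0$ such that, almost surely,*
$$\liminf_{n\to\infty}\mathcal L_{L,n}\ge c_d\quad\text{if }L\le2d,\qquad\qquad\mathcal L_{L,n}=0\ \text{ for all }n\quad\text{if }L\ge2d+1 .$$

**Proof.** The second statement follows from Theorem 1(b). For the first, fix $L\le2d$ and identify $M$ with $\mathbb R^m$, where $m=2d^2$. The set $Z_0=Z(w,X)$ from (2) has dimension at most $(2d-1)d<m$, so it is null. Thicken it one coordinate at a time:
$$Z_q=Z_{q-1}+[-\varepsilon,\varepsilon]e_q,\qquad q=1,\dots,m .$$
By Proposition 3, each of these sets meets each line parallel to a coordinate axis in at most $N$ points and intervals. The bound $N\ge1$ does not depend on $w$, $X$ or $\varepsilon$.

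Thus $Z_q\setminus Z_{q-1}$ has length at most $2N\varepsilon$ on each line parallel to $e_q$. The one-dimensional Gaussian density is less than $1$, so by Fubini's theorem $Z_m$ has Gaussian measure at most $2mN\varepsilon$.

Take $\varepsilon=1/(4mN)$. Each event $B_w=\{(X,Y):Y\in Z_m(w,X)\}$ then has probability at most $1/2$. These events form a definable family, so they have finite VC dimension. We restrict $w$ to a countable dense set, which does not change $\mathcal L_{L,n}$.

For a countable class of finite VC dimension, empirical frequencies converge uniformly to probabilities almost surely (Vapnik & Chervonenkis, 1971). Hence, uniformly in $w$, at least $(1/2-o(1))n$ samples lie outside $B_w$. By (2), each such sample has $\|f(X_k)-Y_k\|_F>\varepsilon$. This gives $\liminf_n\mathcal L_{L,n}\ge\varepsilon^2/2$. Let $c_d$ be the least of these constants over $L\le2d$. ∎

## 5 Conclusion

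We have found the exact depth at which a matrix exponential network can fit arbitrarily many samples to arbitrary precision. The parameter count remains an upper bound for shallow networks, since Theorem 1(a) excludes $n>L$ whenever $L^2\le2d$. From depth $2d+1$ on, it imposes no bound at all. The transition is governed by the number of eigenvalue phases in the network, and the plain architecture, with left multiplications only, uses every one of them.

The result concerns existence. The weights are complex, and the proof gives neither a closed form for them nor a bound on their size. For $n>L$ and generic labels, they must diverge as the error tends to zero. We have not determined the exact capacity below the critical depth, or the behaviour for Lebesgue-typical complex inputs. The critical depths for real weights, and for real labels alone, also remain open.
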